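# Gradient Descent Learns Every Overlapping ConvNet Filter When the Student Filter Is Longer

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent learns a convolutional ReLU filter from Gaussian inputs when the patches are disjoint, and it can fail when they overlap. We ask whether the failure comes from the overlap, or from forcing the learned filter to have the same size as the true one. We show that enlarging the learned filter removes it. For every true filter, stride and number of patches, gradient descent on the population risk, started at zero with a filter of polynomial length, recovers the true filter at a linear rate and in polynomial time. From a random start, the probability of recovery tends to one as the filter grows. Spurious local minima survive the enlargement, but the iterates keep the Fourier phases of the true filter, and no other critical point has these phases.

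## 1 Introduction

Convolutional networks are trained by gradient descent on a non-convex objective, and their patches almost always overlap. Overlap is also where the known global guarantees for gradient descent under Gaussian inputs stop.

The basic model is that of Brutzkus and Globerson (2017). Regard a filter as a sequence indexed by $\mathbb Z$, and let $T$ shift sequences by the stride $s$. A network with $k$ patches, ReLU activation $\sigma$ and average pooling computes
$$f(x;w)=\frac1k\sum_{i=0}^{k-1}\sigma(T^iw\cdot x).$$
Labels come from a *teacher* filter $w^*$ supported on $\{1,\dots,m\}$, so they depend on $d=(k-1)s+m$ inputs. The inputs are independent standard Gaussians. A *student* filter $w$ is trained on the population risk
$$\ell(w)=\mathbb E\big[(f(x;w)-f(x;w^*))^2\big].$$

Brutzkus and Globerson prove global convergence for $s=m$. For $m=2$ and $s=1$ they exhibit a teacher on which a random start fails with probability at least $1/4$. This is usually read as showing that overlap defeats gradient descent.

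Their student, however, has exactly the size of the teacher. When patches overlap, the gradient contains shifted copies of $w$ and $w^*$, and such a student cuts them off at its two ends. What happens if it is given room for them?

We prove the following.

- **Global Convergence for Every Teacher:** With a longer student filter, gradient descent from zero gets within $\epsilon$ of $w^*$ in $\mathrm{poly}(d)\log(1/\epsilon)$ steps. If the student may wrap around its input, length at most $2d$ suffices (Theorem 5.1).
- **Success from a Random Start:** For every teacher, the probability of converging to $w^*$ tends to one as the student filter grows (Theorem 5.2).
- **Traps Are Avoided but Not Removed:** Spurious local minima can exist at every student length. The extra length is nevertheless needed, since a student of the teacher's size can fail from zero (Section 6).

The main step, in Section 4, is a gradient inequality on the cone of filters that share the Fourier phases of the teacher. It holds with an absolute constant and makes no assumption on the teacher or on the overlap.

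## 2 Related Work

For disjoint patches, the guarantee of Brutzkus and Globerson (2017) was extended to a trained output layer by Du et al. (2018b), and to several filters with tensor initialization by Zhong et al. (2017). Du et al. (2018a) analyze gradient descent for general patches, under a condition that they verify when the patches of an input are close in angle. We need no such condition.

Overlapping filters can be learned by other algorithms. Convotron (Goel et al., 2018) deletes the derivative of the ReLU from the update, and Du and Goel (2018) extend it to a trained output layer when $s>m/2$. These methods work from samples and allow symmetric non-Gaussian inputs, so in those respects they are more general than ours. They do not descend the gradient of $\ell$. We know of no earlier global guarantee for gradient descent itself that covers all teachers and strides in this model.

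Over-parameterization in Gaussian teacher-student models usually means extra neurons (Safran and Shamir, 2018; Arjevani and Field, 2022). We keep one filter and $k$ neurons. Mori and Weber (2026) do study students with larger kernels, and find numerically that they learn more slowly. Their networks pool over an entire cycle, a case that our cyclic result excludes. The closest precedent for our question is in sparse blind deconvolution. There Zhang et al. (2017) relate spurious minima to truncated shifts of the true kernel, and zero-pad the kernel to improve on them.

Several of our tools are borrowed. The two-term form of the update generalizes the scalar one of Brutzkus and Globerson. Tian (2017) proves convergence inside an invariant region, obtained from the symmetry of an orthonormal teacher. Gunasekar et al. (2018) analyze full-length *linear* convolutions in the Fourier domain. That power series with nonnegative coefficients preserve positive definiteness is the classical consequence of the Schur product theorem (see Schoenberg, 1942). Our treatment of random initialization uses order parameters in the manner of Saad and Solla (1995).

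## 3 Preliminaries

We normalize $\|w^*\|=1$ and consider two students.

- The student with **margin $M$** is supported on $I_M=\{1-M,\dots,m+M\}$. This is the original architecture with filter size $m+2M$, and $M=0$ is the setting of Brutzkus and Globerson.
- The **cyclic** student of length $n$, where $d\le n\le 2d$, is any vector in $\mathbb R^n$, with $T$ acting modulo $n$. The teacher never wraps around, so its labels are unchanged.

The labels do not depend on the additional inputs, which the learner can draw itself.

The rest of this section and Section 4 hold for any orthogonal operator $T$ on a real Hilbert space. The variables $u\cdot x$ are then centered Gaussians with covariance $\langle u,v\rangle$. Put $c_j=(k-|j|)_+/k^2$, so that $\sum_jc_j=1$, and put $g(u,v)=\mathbb E[\sigma(u\cdot x)\sigma(v\cdot x)]$. Then
$$\ell(w)=\sum_jc_j\big[g(w,T^jw)-2g(w,T^jw^*)+g(w^*,T^jw^*)\big].\tag{1}$$

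**Lemma 3.1** (Cho and Saul, 2009; Brutzkus and Globerson, 2017, Lemma 3.2). *If $u,v\neq0$ form the angle $\theta$, then $g(u,v)=\|u\|\|v\|\psi(\cos\theta)$, where*
$$\psi(a)=\frac{\sqrt{1-a^2}+(\frac\pi2+\arcsin a)a}{2\pi},\qquad\text{and}\qquad 2\pi\nabla_ug=\|v\|\sin\theta\,\frac u{\|u\|}+(\pi-\theta)v.$$

For $w\ne0$ write
$$r=\|w\|,\qquad a_j=\frac{\langle w,T^jw\rangle}{r^2},\qquad \rho_j=\frac{\langle w,T^jw^*\rangle}{r},\qquad z_j=\langle w^*,T^jw^*\rangle,$$
and let $\alpha_j=\arcsin a_j$ and $\beta_j=\arcsin\rho_j$. Lemma 3.1 gives $\nabla\ell(w)=Gw-Hw^*$, with
$$G=\frac1\pi\sum_jc_j\Big[\Big(\cos\alpha_j-\frac{\cos\beta_j}r\Big)I+\Big(\frac\pi2+\alpha_j\Big)T^j\Big],\qquad H=\frac1\pi\sum_jc_j\Big(\frac\pi2+\beta_j\Big)T^j.\tag{2}$$
At $w=0$ we use the convention $\sigma'(0)=1/2$. This amounts to $G=0$ and $H=W/2$, where $W=\sum_jc_jT^j$.

Gradient descent with step size $\lambda\in(0,\frac12]$ is
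$$w_{t+1}=w_t-\lambda\Pi\nabla\ell(w_t).$$
For the student with margin $M$, the projection $\Pi$ restricts a sequence to $I_M$. We call the descent *unconstrained* when $\Pi=I$, as it is for the cyclic student. The following bounds are proved in Appendix A.

**Lemma 3.2.** *For all $w$,*
$$\frac{(\|w\|-1)^2}{2\pi}\le\ell(w)\le\min\Big\{\|w-w^*\|^2,\frac{\|w\|^2+1}2\Big\}.$$
*If $w_t\ne0$, then $\ell(w_{t+1})\le\ell(w_t)-\frac\lambda2\|\Pi\nabla\ell(w_t)\|^2$, and $\ell\le\ell(w_t)$ on the segment from $w_t$ to $w_{t+1}$.*

We also need Fourier notation. Let $\Omega$ be the set of frequencies $\omega$ with $e^{i\omega}$ in the spectrum of $T$. A *multiplier* is a continuous even real function on $\Omega$. We identify it with the corresponding symmetric operator, which commutes with $T$. For example,
$$W(\omega)=\Big|\frac1k\sum_{l=0}^{k-1}e^{il\omega}\Big|^2\ge0 .$$
Let $\mu$ be the spectral measure of $w^*$, a symmetric probability measure. For a multiplier $F$, define the sequence
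$$[F]_j=\langle Fw^*,T^jw^*\rangle=\int F(\omega)e^{ij\omega}\,d\mu(\omega).$$

A sequence is *positive definite*, written $u\succeq0$, if $u_j=\int e^{ij\omega}d\nu$ for a finite positive symmetric measure $\nu$. Examples are $[F]$ with $F\ge0$, and $(\langle v,T^jv\rangle)_j$ for any $v$. All operations on sequences are termwise. We use two standard facts.

**(P1)** Positive definite sequences satisfy $|u_j|\le u_0$ and are closed under sums, products and pointwise limits. Hence they are preserved by any power series with nonnegative coefficients that converges at $u_0$. In particular, $\arcsin u\succeq u\succeq0$ when $u_0\le1$.

**(P2)** If $u\succeq0$, then $\sum_jc_ju_je^{ij\omega}=\int W(\omega+\omega')\,d\nu(\omega')\ge0$. In particular, $\mathcal S(u):=\sum_jc_ju_j\ge0$.

## 4 Aligned Filters Contain No Bad Critical Points

We first identify a set that unconstrained gradient descent cannot leave.

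**Definition 4.1.** A filter is *aligned* if $w=Aw^*+v$, where $A\ge0$ is a multiplier and $v$ is orthogonal to every $T^jw^*$. It is *strictly aligned* if $A>0$ on $\Omega$.

Apart from $v$, an aligned filter has the Fourier phases of the teacher and arbitrary magnitudes. Its angle with $w^*$ may be as large as $\pi/2$.

**Lemma 4.2.** *Let $w_t=A_tw^*+v_t$ be aligned. Then the operator $H_t$ of Eq. 2 is a multiplier with $H_t\ge W/2$. If $w_t\ne0$, then also*
$$H_t(\omega)\ge\frac1{\pi\|w_t\|}\int W(\omega+\omega')A_t(\omega')\,d\mu(\omega').\tag{3}$$
*The next unconstrained iterate is aligned, with $A_{t+1}\ge\lambda H_t$.*

*Proof.* The case $w_t=0$ is immediate. Otherwise $\rho=[A_t]/r\succeq0$, so $\beta\succeq\rho$ by (P1). Both bounds on $H_t$ now follow from (P2).

The sequence $a$ is even, so $G_t$ is a multiplier. Since $\cos\alpha+\frac\pi2+\alpha\le\pi$ on $[-\frac\pi2,\frac\pi2]$, we have $G_t\le1$. Therefore
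$$w_{t+1}=\big((1-\lambda G_t)A_t+\lambda H_t\big)w^*+(1-\lambda G_t)v_t$$
has the stated form. ∎

This argument fails for a short student, because $\Pi$ does not commute with $T$.

Correct phases do not by themselves give convergence, since the ReLU couples the magnitudes at all frequencies. The next theorem shows that this coupling never creates a trap.

**Theorem 4.3.** *If $w=Aw^*+v$ is strictly aligned, then*
$$\big\langle\nabla\ell(w),\,w-A^{-1}w^*\big\rangle\ \ge\ \frac16\big\langle w-w^*,\,H(w-w^*)\big\rangle .$$

In particular, $w^*$ is the only strictly aligned critical point whenever $W$ is injective, as it is on $\ell^2(\mathbb Z)$.

The proof is in Appendix B, and we describe its idea here. The test direction is not $w-w^*$. Moving against $w-A^{-1}w^*$ changes $A^2$ at the rate $2(1-A^2)$, so the *power spectrum* of the student heads straight for that of the teacher.

The derivative in this direction is $\mathcal S$ applied to a sequence whose terms may be negative. Now $\mathcal S$ is nonnegative on two different cones: positive definite sequences by (P2), and termwise nonnegative sequences because $c_j\ge0$. We write our sequence as a sum of one member of each. The positive definite part is built by separating the frequencies with $A<1/2$ from those with $A\ge1/2$. What remains is an elementary inequality in three angles.

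## 5 Overlapping Filters can be Learned by Longer Students

### 5.1 Initialization at Zero

**Theorem 5.1.** *There is an absolute constant $c>0$ such that the following holds for all $k,m,s$, every unit $w^*\in\mathbb R^m$ and every $\lambda\in(0,\frac12]$. With $\eta=c\lambda^7d^{-16}$, gradient descent from $w_0=0$ satisfies*
$$\ell(w_t)\le\|w_t-w^*\|^2\le\eta^{-1}(1-\eta)^{t-2}\tag{4}$$

*(a) for the student with margin $M$, whenever $2\le t\le M/(ks)$;*

*(b) for the cyclic student of length $n$ with $\gcd(k,n)=1$, for all $t\ge2$.*

With $\lambda=1/2$, accuracy $\epsilon$ is thus reached in $N=O(d^{16}\log(d/\epsilon))$ steps, and margin $Nks$ suffices. Each step takes polynomially many arithmetic operations by Eq. 2. Restricting $w_N$ to $\{1,\dots,m\}$ gives a filter of the original size that is at least as close to $w^*$.

In (b), a suitable $n$ always exists among $d,\dots,d+k-1$. In the counterexample of Brutzkus and Globerson $d=k+1$, so $n=d$ works and no input needs to be added.

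The proof, in Appendix C.1, combines the two results of Section 4. One difficulty is that $W$ has zeros, at which the linear part of the ReLU gives no signal. Eq. 3 shows that the nonlinear part supplies one. After two steps, $A_t$ and $H_t$ are bounded below by an inverse polynomial at every frequency. Theorem 4.3 then bounds the gradient below by a multiple of $\|w_t-w^*\|$.

### 5.2 Random Initialization

The conclusion is not peculiar to the origin.

**Theorem 5.2.** *Fix $k,m,s$, a unit $w^*\in\mathbb R^m$ and $\lambda\in(0,\frac12]$. Initialize the student with margin $M$ uniformly on its unit sphere. Then*
$$\lim_{M\to\infty}\Pr\Big[\lim_{t\to\infty}w_t=w^*\Big]=1 .$$
*Moreover, for each fixed $t\ge2$, Eq. 4 with its right side doubled holds with probability tending to one.*

A long random filter is almost orthogonal to every fixed shift of the teacher. It therefore behaves like an aligned filter with $A=0$ and $\|v\|=1$. In Appendix C.2 we compare the two trajectories until they enter a neighborhood of $w^*$ that is attracting for all $M$.

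## 6 The Role of the Longer Filter

Two simpler explanations of Section 5 suggest themselves. The longer filter might remove all spurious minima, or the start at zero might succeed at any length. A single teacher refutes both. Proofs are in Appendix D.

**Proposition 6.1.** *Let $s=1$, $w^*=(0,1,0)$ and $k\ge202$. For every $M\ge0$, the risk of the student with margin $M$ has a local minimum that is not global.*

**Proposition 6.2.** *Let $s=1$, $w^*=(0,1,0)$ and $M=0$, and fix $\lambda\in(0,\frac12]$. For all sufficiently large $k$, gradient descent from zero does not converge to $w^*$.*

## 7 Discussion

Overlap alone does not prevent gradient descent from learning a convolutional filter under Gaussian inputs. The untruncated gradient keeps the Fourier phases of the teacher, and once the phases are right the magnitudes follow. From a start at zero, failure can only enter through truncation at the ends of the student filter.

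Section 4 uses only that the shifts commute and that $(c_j)$ is nonnegative and positive definite. Its proofs therefore also apply to two-dimensional convolutions, with $j\in\mathbb Z^2$, and to any nonnegative pooling weights that sum to one.

Our results have three limitations. They concern exact population gradients, and we have not shown that alignment tolerates the noise of polynomially many samples. Theorem 5.2 gives no bound on the margin that a random start requires. Finally, we have not tried to optimize the exponent in Theorem 5.1. A polynomial bound on the growth of phase errors would be the natural route to the first two.

## A Proof of Lemma 3.2

The lower bound follows from $\mathbb Ef(x;w)=\|w\|/\sqrt{2\pi}$. The first upper bound follows from Jensen's inequality, since $\sigma$ is 1-Lipschitz. The second follows from $f\ge0$ and $\mathbb Ef(x;w)^2\le\|w\|^2/2$.

The claims about a step follow once we show that, for $w\ne0$ and all $w'$,
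$$\ell(w')\le\ell(w)+\langle\nabla\ell(w),w'-w\rangle+\|w'-w\|^2.\tag{5}$$
The terms $-2g(w,T^jw^*)$ in Eq. 1 are concave in $w$. So it suffices to prove Eq. 5 for the function $g(w,T^jw)=\|w\|^2\psi(a)$, where $a=\langle w,Sw\rangle/\|w\|^2$ and $S=(T^j+T^{-j})/2$.

Replace $\psi(a)$ by $\psi_\tau(a)=\psi(\tau a)$, with $0<\tau<1$. The resulting function of $w$ is $C^1$, homogeneous of degree two, and smooth away from $0$. Its second derivative at a unit vector $w$ in a unit direction $u$ is
$$2(\psi_\tau-a\psi_\tau')+2\psi_\tau'\langle u,Su\rangle+4\psi_\tau''\langle u,Sw-aw\rangle^2 .$$
Here $\|Sw-aw\|^2\le1-a^2$, and
$$\psi_\tau-a\psi_\tau'\le\tfrac1{2\pi},\qquad 0\le\psi_\tau'\le\tfrac12,\qquad 0\le(1-a^2)\psi_\tau''\le\tfrac1{2\pi}.$$
The second derivative is therefore at most $1+3/\pi<2$, which gives the inequality for $\psi_\tau$. Since $\psi\in C^1[-1,1]$, we may let $\tau\to1$. ∎

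## B Proof of Theorem 4.3

We begin with the termwise inequality.

**Lemma B.1.** *Let $\alpha,\gamma\in[-\frac\pi2,\frac\pi2]$, $|\beta|<\frac\pi2$ and $r,K>0$. Put $\delta=\alpha-\beta$ and $q=(r-1)^2/r$. Assume*
$$|\delta|\le\frac\pi2-|\beta|,\qquad K^{-2}\le\frac54\cos^2\beta+\frac q4\,\mathbf 1\{r<1\}.\tag{6}$$
*Then $\Phi\ge0$, where*
$$\Phi=(r^2-1)\Big(\cos\alpha-\frac{\cos\beta}r\Big)+\delta\big(r^2(\sin\alpha+\sin\gamma)-2r\sin\beta\big)+\frac56r^2(\beta-\gamma)(\sin\alpha-\sin\gamma)-\frac{r\delta^2}{4K}.$$

*Proof.* Negating all three angles changes nothing, so assume $\delta\ge0$. Define
$$B=\int_\beta^\alpha(\xi-\beta)\cos\xi\,d\xi=\cos\alpha-\cos\beta+\delta\sin\alpha,$$
$$B'=\int_\beta^\alpha(\alpha-\xi)\cos\xi\,d\xi=\cos\beta-\cos\alpha-\delta\sin\beta,$$
$$\Gamma=B+\delta(\sin\gamma-\sin\beta)+\tfrac56(\beta-\gamma)(\sin\alpha-\sin\gamma).$$
Comparing the coefficients of $r^2$, $r$, $1$ and $1/r$ shows that
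$$\Phi=q\cos\beta+(r-1)^2(\cos\beta+\delta\sin\beta)+B'+r^2\Gamma-\frac{r\delta^2}{4K}.\tag{7}$$
If $\delta=0$, every term is nonnegative. So let $\delta>0$, and put $L(\xi)=(\alpha-\xi)\cos\beta/\delta$. The function $\cos\xi-L(\xi)$ is concave on $[-\frac\pi2,\frac\pi2]$, zero at $\beta$ and nonnegative at $\alpha$. Hence it is nonnegative on $[\beta,\alpha]$ and nonpositive on $[-\frac\pi2,\beta]$. In particular,
$$B\ge\frac{\delta^2}6\cos\beta,\qquad B'\ge\frac{\delta^2}3\cos\beta,\qquad\sin\alpha-\sin\beta\ge\frac\delta2\cos\beta.\tag{8}$$

*We first show that $\Gamma\ge0$.* If $\gamma\ge\alpha$, its three terms are nonnegative. If $\beta\le\gamma\le\alpha$, it suffices to note that $(\gamma-\beta)(\sin\alpha-\sin\gamma)\le B$.

Otherwise write $\gamma=\beta-u\delta$ with $u>0$, so that
$$\Gamma=B+\tfrac56u\delta(\sin\alpha-\sin\beta)+\big(\tfrac56u-1\big)\delta(\sin\beta-\sin\gamma).$$
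This is nonnegative for $u\ge6/5$. For $u<6/5$, use Eq. 8 together with
$$\sin\beta-\sin\gamma\le\int_\gamma^\beta L=\Big(u+\frac{u^2}2\Big)\delta\cos\beta$$
to get
$$\Gamma\ge\frac{\delta^2\cos\beta}{12}\big(2-7u+4u^2+5u^3\big).$$
Since $u^3\ge u^2-u/4$, the cubic is at least $2-\frac{33}4u+9u^2$. This quadratic is positive because $(33/4)^2<72$.

*We now bound the other terms.* Put $\varphi=\frac\pi2-|\beta|\ge\delta$. Then
$$|\delta\tan\beta|=\delta\cot\varphi\le\delta\cot\delta\le1-\delta^2/3 ,$$
so $\cos\beta+\delta\sin\beta\ge\frac{\delta^2}3\cos\beta$. Eqs. 7 and 8 give
$$\frac\Phi{\cos\beta}\ge q+\frac{\delta^2}3\big(1+(r-1)^2\big)-\frac{r\delta^2}{4K\cos\beta}.\tag{9}$$

If $r\ge1$, then $1/K\le\frac98\cos\beta$. Also $q\ge q\delta^2/3$, because $\delta^2\le\pi^2/4<3$. The right side of Eq. 9 is therefore at least
$$\frac{r\delta^2}3\Big(r+\frac1{r^2}-\frac{59}{32}\Big).$$
This is positive, since $r+r^{-2}\ge3\cdot2^{-2/3}>1.88>59/32$.

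If $r<1$, then $1/K\le\frac98\cos\beta+\frac q{9\cos\beta}$, as squaring shows. Also $\delta\le\varphi\le\frac\pi2\cos\beta$. Hence
$$\frac{r\delta^2}{4K\cos\beta}\le\frac9{32}\delta^2+\frac{\pi^2}{144}q\le\frac{\delta^2}3+q,$$
and Eq. 9 again gives $\Phi\ge0$. ∎

*Proof of Theorem 4.3.* Define the sequences $\delta=\alpha-\beta$, $V_j=\langle v,T^jv\rangle$ and $\Delta_j=\langle w-w^*,T^j(w-w^*)\rangle$. Then
$$r^2a=V+[A^2],\qquad r\rho=[A],\qquad z=[1],\qquad\Delta=V+[(1-A)^2].$$
We also have $\langle T^jw,A^{-1}w^*\rangle=z_j$ and $\langle T^jw^*,A^{-1}w^*\rangle=[1/A]_j$. Eq. 2 therefore gives
$$\pi\langle\nabla\ell(w),w-A^{-1}w^*\rangle=\mathcal S\Big((r^2-1)\Big(\cos\alpha-\frac{\cos\beta}r\Big)+\delta(r^2a-z)+\Big(\frac\pi2+\beta\Big)E\Big),\tag{10}$$
where
$$E=r^2a-z-[A]+[1/A]=\Delta+[(1-A)^2/A].$$
We must show that Eq. 10 is at least
$$\tfrac16\,\mathcal S\big((\tfrac\pi2+\beta)\Delta\big)=\tfrac\pi6\langle w-w^*,H(w-w^*)\rangle .$$

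If $\rho_0=1$, then $w=rw^*$ and $\delta=0$. The first term in Eq. 10 is then nonnegative and $E\succeq\Delta\succeq0$, so (P1) and (P2) give the claim. Assume from now on that $\rho_0<1$.

**Step 1: splitting the frequencies.** Define
$$R=(1-2A)_+,\qquad b=\frac{[(2A-1)_+]}{r^2},\qquad\gamma=\arcsin b,\qquad D=\frac{[AR]}r .$$
Since $0\le(2A-1)_+\le A^2$, we have $a\succeq b\succeq0$ and $b_0\le1$. So $\gamma$ is defined and positive definite. The identity $(2A-1)_+-R=2A-1$ gives
$$z=2r\rho-r^2b+[R],\qquad\Delta=r^2(a-b)+[R].\tag{11}$$
As $(1-A)^2\ge R\ge0$, it follows that
$$E\succeq\tfrac16\Delta+\tfrac56r^2(a-b)+[R/A].\tag{12}$$

**Step 2: discarding positive definite sequences.** By (P1), $(\frac\pi2+\gamma)(a-b)\succeq0$. Equivalently,
$$(\tfrac\pi2+\beta)(a-b)\succeq(\beta-\gamma)(a-b).\tag{13}$$

For $\tau\in[0,1]$, the sequence $\rho-\tau D=[A(1-\tau R)]/r$ is positive definite, and its zeroth term is at most $\rho_0<1$. Hence
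$$K:=\int_0^1\big(1-(\rho-\tau D)^2\big)^{-1/2}d\tau\succeq0,\qquad\beta-KD=\arcsin(\rho-D)\succeq0 .$$
Moreover $[AR]\,[R/A]\succeq[R]^2$, because the $j$th term of the difference is
$$\frac12\iint R(\omega)R(\omega')\Big(\frac{A(\omega)}{A(\omega')}+\frac{A(\omega')}{A(\omega)}-2\Big)e^{ij(\omega+\omega')}\,d\mu(\omega)\,d\mu(\omega').$$
Together these give
$$(\tfrac\pi2+\beta)[R/A]\succeq KD\,[R/A]\succeq K[R]^2/r.\tag{14}$$

Multiply Eq. 12 by $\frac\pi2+\beta\succeq0$ and apply Eqs. 13 and 14. Insert the result into Eq. 10 using (P2), and substitute for $z$ from Eq. 11. The terms that contain $[R]$ satisfy, termwise,
$$-\delta[R]+\frac{K[R]^2}r\ge-\frac{r\delta^2}{4K}.$$
Since $c_j\ge0$, we obtain
$$\pi\langle\nabla\ell(w),w-A^{-1}w^*\rangle\ge\tfrac16\,\mathcal S\big((\tfrac\pi2+\beta)\Delta\big)+\sum_jc_j\Phi_j,$$
where $\Phi_j$ is the quantity of Lemma B.1 at $(\alpha_j,\beta_j,\gamma_j,r,K_j)$.

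**Step 3: checking Eq. 6.** The number $\delta_j$ is the difference of the angles that $w$ forms with $T^jw^*$ and with $T^jw$. The triangle inequality for angles and $|\rho_j|\le\rho_0$ give
$$|\delta_j|\le\arccos\rho_0\le\tfrac\pi2-|\beta_j| .$$

The function $(1-y^2)^{-1/2}$ is convex, so Jensen's inequality gives
$$K_j^{-2}\le1-(\rho_j-D_j/2)^2\le\cos^2\beta_j+|\rho_j|D_0 .$$
To bound $D_0$, note that $y(1-2y)_+\le(1-y)^2/4$ for $y\ge0$, because $(1-y)^2-4y(1-2y)=(1-3y)^2$. If $r<1$, take $y=A$ to get
$$D_0\le\frac{\|w-w^*\|^2}{4r}=\frac q4+\frac{1-\rho_0}2 .$$
If $r\ge1$, use $R\le(1-2A/r)_+$ and take $y=A/r$ to get
$$D_0\le\frac{\|w/r-w^*\|^2}4=\frac{1-\rho_0}2 .$$
Finally, $|\rho_j|(1-\rho_0)/2\le|\rho_j|(1-|\rho_j|)/2\le\frac14\cos^2\beta_j$. Thus Eq. 6 holds, and every $\Phi_j$ is nonnegative. ∎

## C Missing Proofs for Section 5

### C.1 Proof of Theorem 5.1

We prove a more general statement, which also serves for Theorem 5.2.

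**Proposition C.1.** *Consider one of the following spaces:*

1. *$\ell^2(\mathbb Z)$;*
2. *$\ell^2(\mathbb Z)\oplus\ell^2(\mathbb Z)$, with $T$ acting on both summands and with teacher $(w^*,0)$;*
3. *the cyclic space $\mathbb R^n$, with $d\le n\le2d$ and $\gcd(k,n)=1$.*

*Then unconstrained gradient descent from any aligned $w_0$ with $\|w_0\|\le1$ has $w_t\ne0$ for $t\ge1$, and satisfies Eq. 4 for $t\ge2$.*

*Proof.* In the first two spaces we claim that, for every $\omega$,
$$\int W(\omega+\omega')W(\omega')\,d\mu(\omega')\ge\frac1{64d^4}.\tag{15}$$
For $\zeta=e^{i\omega}$ let $J_\zeta=\frac1k\sum_{l=0}^{k-1}(\zeta T)^l$. The integral equals $\|J_\zeta J_1w^*\|^2$.

Put $U=(\zeta T)^k$ and $p=\lceil d/k\rceil\le2d/k$, and note that $I-U=k(I-\zeta T)J_\zeta$. If $u$ is supported on $\{1,\dots,d\}$, then $u$ and $U^pu$ have disjoint supports. Hence
$$\sqrt2\,\|u\|=\|(I-U^p)u\|\le p\|(I-U)u\|\le2pk\|J_\zeta u\|\le4d\|J_\zeta u\| .$$
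Both $w^*$ and $J_1w^*$ are supported on $\{1,\dots,d\}$, so two applications give Eq. 15.

In the third space, the eigenvalues $e^{i\omega}$ of $T$ are $n$th roots of unity. If $e^{i\omega}\ne1$, then $e^{ik\omega}\ne1$ by coprimality, and so $|1-e^{ik\omega}|\ge4/n$. Since also $W(0)=1$, we get $W\ge d^{-4}$ on $\Omega$.

By Lemma 4.2, all iterates are aligned and $A_t\ge\lambda W/2$ for $t\ge1$. In each space it follows that $\langle w_t,w^*\rangle>0$, so $w_t\ne0$.

Lemma 3.2 now gives $\ell(w_t)\le1$ for all $t$. (When $w_0=0$, start from $\|w_1\|\le1$.) Therefore $\|w_t\|\le1+\sqrt{2\pi}<4$. We conclude that
$$H_t\ge h:=\frac\lambda{2000\,d^4}\qquad(t\ge1),$$
by Eqs. 3 and 15 in the first two spaces, and by $H_t\ge W/2$ in the third.

For $t\ge2$ we then have $A_t\ge\lambda h$, and so
$$\|w_t-A_t^{-1}w^*\|=\big\|(1+A_t^{-1})(A_t-1)w^*+v_t\big\|\le\frac2{\lambda h}\|w_t-w^*\| .$$
Theorem 4.3 and the Cauchy–Schwarz inequality give $\|\nabla\ell(w_t)\|\ge\frac{\lambda h^2}{12}\|w_t-w^*\|$. Put $\eta=\lambda^3h^4/288=c\lambda^7d^{-16}$. By Lemma 3.2,
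$$\ell(w_t)-\ell(w_{t+1})\ge\eta\|w_t-w^*\|^2\ge\eta\,\ell(w_t).$$
Hence $\ell(w_t)\le(1-\eta)^{t-2}$ and $\|w_t-w^*\|^2\le\ell(w_t)/\eta$. ∎

Part (b) of Theorem 5.1 is the third case. For part (a), the operators $G$ and $H$ involve only $T^j$ with $|j|<k$. The $t$th unconstrained iterate from zero in $\ell^2(\mathbb Z)$ is therefore supported on $I_{t(k-1)s}$. For $t\le M/(ks)$ the projection $\Pi$ has no effect, and the first case applies. ∎

### C.2 Proof of Theorem 5.2

**Lemma C.2.** *There is $\epsilon_0>0$, independent of $M$, such that gradient descent with margin $M$ converges to $w^*$ from every point within distance $\epsilon_0$ of $w^*$.*

*Proof.* Let $w\neq0$ be finitely supported and let $u=w-w^*$. Then $\langle\nabla\ell(w),u\rangle=2\mathbb E[XY]$, where
$$X=f(x;w)-f(x;w^*),\qquad Y=\frac1k\sum_i\mathbf 1\{T^iw\cdot x>0\}\,T^iu\cdot x .$$
Let $Z$ be $Y$ with $w^*$ in place of $w$ in the indicators. Let $\mathcal E_i$ be the event that $T^iw\cdot x$ and $T^iw^*\cdot x$ differ in sign. Its probability is $\theta/\pi$, where $\theta$ is the angle between $w$ and $w^*$.

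Both $|X-Z|$ and $|Y-Z|$ are at most $\frac1k\sum_i\mathbf 1_{\mathcal E_i}|T^iu\cdot x|$. By Cauchy–Schwarz, their $L^2$ norms are at most $(3\theta/\pi)^{1/4}\|u\|$.

Distinct shifts of a nonzero finitely supported sequence are linearly independent. So with some probability $p>0$, only the teacher neuron $i=0$ is active, and then $Z=u\cdot x/k$. Since $\Pr[\,|u\cdot x|<p\|u\|/2\,]\le p/2$, we have
$$\frac{p^3}{8k^2}\|u\|^2\le\mathbb EZ^2\le\|u\|^2 .$$
It follows that there are $\kappa,\epsilon_1\in(0,1)$, independent of $M$, such that
$$\langle\nabla\ell(w),u\rangle\ge\kappa\|u\|^2\qquad\text{whenever }\|u\|\le\epsilon_1 .$$
Integrating along rays gives $\ell(w)\ge\kappa\|u\|^2/2$ on this ball.

Take $\epsilon_0=\epsilon_1\sqrt\kappa/2$. A start within $\epsilon_0$ has risk below $\kappa\epsilon_1^2/2$. By Lemma 3.2, the polygonal path through the iterates never reaches the boundary of the ball. Inside the ball, $\Pi u=u$ gives $\|\Pi\nabla\ell(w)\|\ge\kappa\|u\|\ge\kappa\sqrt{\ell(w)}$. Hence $\ell(w_t)\to0$ and $w_t\to w^*$. ∎

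*Proof of Theorem 5.2.* Let $e\in\ell^2(\mathbb Z)$ be a standard basis vector. Run unconstrained descent in the second space of Proposition C.1, from the aligned point $\bar w_0=(0,e)$. The iterates are nonzero and satisfy Eq. 4. They have the form $\bar w_t=(P_tw^*,Q_te)$, where $P_0=0$, $Q_0=I$ and
$$P_{t+1}=(I-\lambda\bar G_t)P_t+\lambda\bar H_t,\qquad Q_{t+1}=(I-\lambda\bar G_t)Q_t .$$
These are polynomials in $T$ and $T^{-1}$ that do not depend on $M$.

We claim that for each fixed $t$, in probability as $M\to\infty$,
$$\|w_t-P_tw^*-Q_tw_0\|\to0 .\tag{16}$$
For fixed $j$, the variables $\langle w_0,T^jw^*\rangle$ and $\langle w_0,T^jw_0\rangle-\langle e,T^je\rangle$ have second moments $O(1/M)$. So Eq. 16 at time $t$ implies that the quantities $r,a_j,\rho_j$ of $w_t$ converge to those of $\bar w_t$.

The coefficients in Eq. 2 are continuous in these quantities for $r>0$. The unprojected step from $w_t$ is therefore within $o(1)$ of $P_{t+1}w^*+Q_{t+1}w_0$. For large $M$, the first summand is supported on $I_M$. The part of the second outside $I_M$ depends linearly on a bounded number of coordinates of $w_0$, so its norm tends to zero in probability. Thus $\Pi$ changes the step by $o(1)$, and Eq. 16 follows by induction.

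In particular, $\|w_t-w^*\|\to\|\bar w_t-(w^*,0)\|$ in probability, which proves the second assertion. For the first, choose $t$ with $\|\bar w_t-(w^*,0)\|<\epsilon_0/2$ and apply Lemma C.2. ∎

## D Missing Proofs for Section 6

### D.1 Proof of Proposition 6.1

The Taylor coefficients $\psi_l$ of $\psi$ are nonnegative, with $\psi_1=1/4$ and $\psi_4=1/(48\pi)$. The term of degree $l$ contributes to Eq. 1 the nonnegative amount
$$\psi_l\sum_jc_j\big(r^2a_j^l-2r\rho_j^l+z_j^l\big)=\psi_l\Big\|\frac1k\sum_i\Big(r\,(T^iw/r)^{\otimes l}-(T^iw^*)^{\otimes l}\Big)\Big\|^2 .$$
The case $l=1$ shows that $\ell(w)>0$ for every finitely supported $w\ne w^*$.

Let $\mathcal C$ be the closed cone of filters on $I_M$ with $\langle w,w^*\rangle^2\le\|w\|^2/2$. It does not contain $w^*$. For this teacher, the numbers $\rho_j$ are the coordinates of $w/r$. At a nonzero boundary point of $\mathcal C$ we have $\rho_0^2=1/2$, and hence $\sum_j\rho_j^4\le1/2$. Since $c_j\le c_0=1/k$, the term $l=4$ gives
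$$\ell(w)\ge\frac{r^2-r+1}{48\pi k}\ge\frac1{64\pi k}.$$
By continuity this bound also holds at $w=0$.

The filter $(1,0,0)$ lies in $\mathcal C$, and its risk is
$$\frac{\mathbb E(\sigma(x_1)-\sigma(x_{k+1}))^2}{k^2}\le\frac1{k^2}<\frac1{64\pi k}\qquad(k\ge202).$$
The risk is coercive by Lemma 3.2, so it attains its minimum over $\mathcal C$, necessarily at an interior point. That point is a local minimum with positive risk. ∎

### D.2 Proof of Proposition 6.2

Constants in this proof may depend on $\lambda$. The risk is invariant under reversing the filter, so the iterates stay in the plane of filters $(p,q,p)$. With $\tilde\psi=\psi-\frac1{2\pi}$, Eq. 1 reads
$$\ell(w)=\frac{(r-1)^2}{2\pi}+\frac{F_k(w)}k,\qquad F_k(w)=\sum_{|j|\le2}\Big(1-\frac{|j|}k\Big)\big[r^2\tilde\psi(a_j)-2r\tilde\psi(\rho_j)+\tilde\psi(z_j)\big].$$
As $k\to\infty$, $F_k$ converges uniformly on bounded sets to a continuous function $F$. Its gradient is bounded on $0<\|w\|\le4$, uniformly in $k$.

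*Early iterates.* The first iterate is $w_1=\frac\lambda{2k^2}(k-1,k,k-1)$. For $t\ge1$,
$$w_{t+1}=\Big(\Big(1-\frac\lambda\pi\Big)\|w_t\|+\frac\lambda\pi\Big)\frac{w_t}{\|w_t\|}+O(1/k).$$
The scalar factor is at least $\lambda/\pi$. So for large $k$ the iterates are nonzero, and each step turns their direction by $O(1/k)$. Each step also contracts $\|w_t\|-1$ by the factor $1-\lambda/\pi$, up to an error $O(1/k)$.

At some time $\tau=O(\log k)$ we therefore have $\|w_\tau\|=1+O(1/k)$ and $w_\tau\to u:=(1,1,1)/\sqrt3$. Consequently $k\ell(w_\tau)\to F(u)$.

*Two barriers.* On the unit circle of our plane,
$$F(p,q,p)=2\psi(2pq)+2\psi(p^2)-4\psi(p)-2\psi(q)+\text{const}.$$
The tangent direction $(-1,2,-1)$ at $u$ points toward $w^*$. The derivative of $F$ in this direction is
$$\tfrac4{\sqrt3}\big(\psi'(\tfrac23)-\psi'(\tfrac13)\big)>0 .$$
Hence some unit vector $y$ strictly between $u$ and $w^*$ on the short arc has $F(y)>F(u)$. Also $\psi(a)-\psi(-a)=a/2$ gives $F(-u)=F(u)+\sqrt3$.

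For a fixed unit vector $y'$, the function $F_k(ry')$ is a quadratic in $r\ge0$ with convergent coefficients. It follows that $\min_{r\ge0}k\ell(ry')\to F(y')$. So for large $k$, the risk exceeds $\ell(w_\tau)$ everywhere on the closed rays through $y$ and $-u$.

These two rays separate $w_\tau$ from $w^*$ in the plane. By Lemma 3.2, the polygonal path through the later iterates never meets them. The iterates therefore remain at a positive distance from $w^*$. ∎
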